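# Minimal parameterization of irreversible dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The irreversible motion of a stationary diffusion in $D$ dimensions is generated by an antisymmetric matrix field. This matrix has $D(D-1)/2$ independent entries, but its current has only $D-1$ degrees of freedom, and a recent learning framework accordingly keeps a single band. Here we determine how many scalar functions are needed when their size must stay under control. For $D\ge3$ the answer is exactly $D$. Adding one fixed matrix field to the band makes every irreversible drift of finite entropy production approximable in the entropy production norm. In contrast, any $D-1$ fixed matrix fields miss the entire entropy production of some linear process as the temperature $T$ tends to zero, unless their coefficients are amplified faster than every power of $1/T$. We also find the trade-off between size and amplification: factors $1$, $T^{-1/2}$ and $T^{-1}$ require $D(D-1)/2$, $\Theta(D^{3/2})$ and $\Theta(D)$ functions, respectively.

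## 1 Introduction

Driven systems, from stretched polymers to stochastic samplers, settle into steady states that carry probability currents. For a diffusion with stationary density $\rho$, the current is the divergence of an antisymmetric matrix field $\rho W$ [3, 4], and its weighted squared norm is the entropy production rate (EPR) [2]. Models built on $W$ are attractive because their stationary law is known in closed form. Their drawback is that the number of unknown functions grows quadratically with the dimension.

Zhu, Soh, Pavliotis and Li [1] recently addressed this drawback. Their framework, Universal and Identifiable Dissipative Dynamics (UIDD), learns only the $D-1$ entries of $W$ next to the diagonal. Using a decomposition of Feng and Shang [5], they prove that every stationary current has a representation of this form.

However, that representation is obtained by integrating the current along coordinate lines and dividing by $\rho$. Nothing bounds the result, whereas both the likelihood and the EPR are averages over the whole state space. This leads to our question: *how many scalar functions does the irreversible drift need if they are to remain of moderate size in the stationary state?*

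| Parameterization of $W$ | Functions | Worst-case amplification at temperature $T$ |
|---|---|---|
| Full matrix [3, 4] | $D(D-1)/2$ | $O(1)$ |
| First-order dictionary | $\le3D^{3/2}$ | $O(T^{-1/2})$ |
| Second-order dictionary | $\le8D$ | $O(T^{-1})$ |
| Band plus one | $D$ | polynomial in $1/T$ |
| Band [1], or any other dictionary | $\le D-1$ | beyond every power of $1/T$ |

**Table 1.** Size against amplification (defined in Section 2.2). The counts in the first and fourth rows are optimal. Those in the second and third are optimal up to absolute constants.

We answer this question for all expansions of $W$ in a fixed dictionary of state-dependent matrices, as summarized in Table 1. The constructions are explicit and keep the form of the UIDD equation. The lower bounds hold for every dictionary, for approximate as well as exact representation, and already for linear processes.

We then return to the band. With integrable entries it imposes $D-2$ families of Onsager reciprocity relations. If the data violate them, banded models that converge in their coefficients and their stationary law have an EPR that tends to infinity.

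## 2 Results

### 2.1 Dictionary Architecture

Let $D\ge3$, and consider the Itô equation $\dot Z_t=g(Z_t)+\sigma(Z_t)\dot B_t$ with $M=\sigma\sigma^\top/2$ and stationary density $\rho=e^{-V}$. The standing assumption is stated in Methods B. With $\mathbb E$ denoting expectation under $\rho$, the irreversible drift and the EPR are

$$f_{\rm irr}=g+M\nabla V-\nabla\cdot M,\qquad \dot S_{\rm tot}=\|f_{\rm irr}\|^2,\qquad\text{where }\|v\|^2=\mathbb E[v^\top M^{-1}v].$$

Call a smooth function *tame* if it and all its derivatives grow at most polynomially. A *dictionary* of size $r$ is a list $E_1,\dots,E_r$ of tame antisymmetric matrix fields, fixed independently of the data. It defines the model

$$\dot Z_t=-[M+W]\nabla V+\nabla\cdot M+\nabla\cdot W+\sigma\dot B_t,\qquad W=\sum_{k=1}^rH_kE_k,\tag{1}$$

whose irreversible drift is

$$v_H=-W\nabla V+\nabla\cdot W=\rho^{-1}\nabla\cdot(\rho W).$$

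The error $\frac14\|f_{\rm irr}-v_H\|^2$ is the expected log-likelihood lost per unit time.

We write $X\wedge Y=XY^\top-YX^\top$. UIDD uses the *band* $J_d=e_d\wedge e_{d+1}$, $1\le d\le D-1$. The proof in [1] that $V$ and $f_{\rm irr}$ are identifiable does not use this choice, so it applies to every dictionary.

**Completeness.** A dictionary is *complete of order $m$* if there are linear differential operators $Q_k$ of order at most $m$, with tame coefficients, such that

$$\nabla\cdot\sum_k(Q_kA)E_k=\nabla\cdot A\quad\text{for every smooth antisymmetric }A.\tag{2}$$

For smooth $\rho$, any full matrix $W$ can then be replaced by the coefficients $H_k=\rho^{-1}Q_k(\rho W)$. These are polynomials in the derivatives of $V$ and $W$ up to order $m$, with tame coefficients, so no factor $e^V$ appears. Let $r_m(D)$ be the least size of a dictionary that is complete of order $m$.

**Three Dictionaries.** Put $n=\lfloor\sqrt D\rfloor$. Since $D\le n^2+2n$, there is a surjection $\pi:\{1,\dots,n\}^2\to\{2n+1,\dots,D\}$. For $1\le p,q\le n$ define

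$$X_p=e_p,\quad Y_q=\sum_{p=1}^nz_p\,e_{\pi(p,q)},\qquad X'_p=e_{n+p},\quad Y'_q=\sum_{p=1}^nz_{n+p}\,e_{\pi(p,q)}.\tag{3}$$

(For $D=4$ there is no index beyond $2n$, and we set $Y_q=Y_q'=0$.)

- The *first-order dictionary* consists of all $X_p\wedge e_l$, $X'_p\wedge e_l$ and $Y_q\wedge e_l$ with $l\le D$. It has at most $3nD$ elements.
- The *second-order dictionary* consists of the wedge products of pairs of fields in (3). It has at most $\binom{4n}{2}<8D$ elements. Evaluating its drift takes only $4n\le4\sqrt D$ directional derivatives of $H$.
- *Band plus one* consists of $J_1,\dots,J_{D-1}$ and

$$J_D=a\wedge b,\qquad a_i=\sum_{p=1}^{4D}\cos(\lambda_{ip}s),\qquad b_i=\sum_{p=1}^{4D}\cos(\mu_{ip}s),\qquad s=z_1+\dots+z_D.\tag{4}$$

The $8D^2$ frequencies in (4) are any real numbers that are linearly independent over $\mathbb Q$. Independent uniform samples from $[1,2]$ almost surely qualify.

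**Mathematical Characterization.** Our main theorem identifies the number of functions needed at each order. All proofs are in Methods B.

**Theorem 1.** *For every $D\ge3$,*

$$r_0(D)=\frac{D(D-1)}2,\qquad\frac{D(\sqrt{D-1}-1)}4\le r_1(D)\le3D^{3/2},\qquad D\le r_2(D)\le8D.$$

*Moreover, $r_m(D)\ge D$ for every $m$, with equality for all sufficiently large $m$. The upper bounds come from the full matrix and the three dictionaries above.*

Completeness gives universality in the norm that controls both the likelihood and the EPR.

**Theorem 2.** *Suppose the dictionary is complete of some order and $\dot S_{\rm tot}<\infty$. Then there are compactly supported $H^{(n)}\in C^2$ with $\|f_{\rm irr}-v_{H^{(n)}}\|\to0$. In particular, the EPRs of these models converge to $\dot S_{\rm tot}$. If the weight*

$$w=|M^{-1}|\,(1+|\nabla V|^2)\sum_k\big(|E_k|^2+|\nabla\cdot E_k|^2\big)$$

*has finite mean, the $H^{(n)}$ can instead be chosen as tanh networks with one hidden layer.*

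### 2.2 Linear Case

The thresholds do not depend on requiring an exact identity such as (2). To see this, consider a rotation in a harmonic well at temperature $0<T\le1$:

$$\dot Z_t=-(I+W_0)(Z_t-z_0)+\sqrt{2T}\,\dot B_t,\tag{5}$$

where $W_0$ is constant and antisymmetric. With $y=z-z_0$, this process has $\rho=\mathcal N(z_0,TI)$, $M=TI$, $W=TW_0$ and $f_{\rm irr}=-W_0y$. Its EPR equals $\operatorname{Tr}(W_0^\top W_0)$ at every temperature.

Since the full matrix has size of order $T$, we define the *amplification* of $H$ by

$$\alpha(H)=T^{-1}\big(\mathbb E|H|^2\big)^{1/2}.$$

The function $\rho^{-1}\partial^\gamma\rho$ is $T^{-|\gamma|/2}$ times a polynomial in $y/\sqrt T$. Hence a dictionary that is complete of order $m$ represents (5) exactly with $\alpha(H)=O(T^{-m/2})$. Below the thresholds, coefficients of that size achieve nothing.

**Theorem 3.** *Fix $m\ge0$ and a dictionary of size $r$. Suppose that one of the following holds:*

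1. *$m=0$ and $r<D(D-1)/2$;*
2. *$m=1$ and $r<D(\sqrt{D-1}-1)/4$;*
3. *$r\le D-1$.*

*Then, for every $z_0$ in an open dense set, there are $W_0\ne0$ and $C$ such that (5) satisfies*

$$\|f_{\rm irr}-v_H\|^2\ \ge\ \dot S_{\rm tot}-CT-CT^{(m+1)/2}\alpha(H)\tag{6}$$

*for all $T\in(0,1]$ and $H\in C^1$. In case 3, for $z_0$ in a dense $G_\delta$ set, a single $W_0$ works for every $m$, with $C$ depending on $m$.*

The equilibrium model $H=0$ has squared error $\dot S_{\rm tot}$. Thus $D-1$ functions of polynomial amplification do asymptotically no better than ignoring irreversibility altogether. Methods B.4 gives a version in which $V$ and $M$ are refitted too.

### 2.3 The Banded Model

For the band, the obstruction can be described at every temperature and for nonlinear dynamics. Consider the relations

$$\mathbb E\Big[\sum_{i<k}f_{{\rm irr},i}\,\partial_i\phi\Big]=0,\qquad1<k<D,\tag{7}$$

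where $\phi$ ranges over the smooth compactly supported functions of the $D-1$ variables other than $z_k$. For a product $\phi=\varphi(z_{<k})\psi(z_{>k})$, the left side is the antisymmetric part of the generator evaluated on $\varphi$ and $\psi$. So (7) is Onsager reciprocity between the two sides of each interior coordinate.

**Theorem 4.** *Suppose $\mathbb E|f_{\rm irr}|<\infty$.*

*(a) If $f_{\rm irr}$ is generated by a banded $W\in C^1$ with $\mathbb E|W|<\infty$, then (7) holds. The converse holds when $\rho f_{\rm irr}$ is a Schwartz function.*

*(b) Suppose (7) fails. Consider banded models with densities $\rho_n$, matrices $W_n\in C^1\cap L^1(\rho_n)$ and uniformly bounded $M_n$. If their drifts and diffusion matrices converge locally uniformly to $g$ and $M$, and $\rho_n\to\rho$ weakly, then their EPRs tend to infinity.*

The integrability hypothesis holds for the tanh networks used in [1], which are bounded.

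For the linear process (5), the loss is explicit. Over all banded matrices with integrable entries,

$$\min_H\|f_{\rm irr}-v_H\|^2=2\sum_{j>i+1}(W_0)_{ij}^2.\tag{8}$$

If the off-diagonal entries of $W_0$ have equal magnitude, the best banded model with the true $V$ and $M$ retains the fraction $2/D$ of the EPR. For a rotation in the $(z_1,z_3)$ plane it retains none.

## 3 Discussion

Counting degrees of freedom suggests $D-1$ functions for the irreversible drift. Once their size matters, the correct number is $D$. With at most $8D$ functions, two derivatives suffice in every dimension, while one derivative requires on the order of $D^{3/2}$ functions.

These results are compatible with the representation theorem of [1], which imposes no growth condition. They do not affect its two-dimensional benchmark, where the band is the full matrix. We make no claim about the numerical values reported there in higher dimensions. In particular, a finite simulation may never visit the rare regions responsible for Theorem 4(b). The relations (7) offer a way to test a given dataset.

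The least order at which $D$ functions suffice remains open, as do the sharp constants for $r_1$ and $r_2$. Our lower bounds concern fixed dictionaries, and dictionaries that depend on the learned potential are a natural next case.

# Methods

## A Comparison to Existing Representations

**Full Matrices.** Representations by a full antisymmetric matrix appear in [3, 4] for diffusions and in [6, 7] for divergence-free networks. Reference [6] also has a $D$-function form. It takes second derivatives of the network and is not of type (1).

**Representations by $D-1$ Functions.** The decompositions in [1, 5] and the minimum parametrizations in [8] place no growth condition on the potentials. The representation in [9] uses a nonlocal Fourier decoder.

**One Additional Function.** The idea that one spare unknown lets differentiation replace integration is due to Gromov, who proved it for generic underdetermined operators [10]. Stafford's theorems [11] give an algebraic counterpart: a finitely generated torsion-free module of rank $D-1$ over a Weyl algebra has $D$ generators. Those generators are differential operators. Keeping the form (1) requires matrix fields, which (4) provides.

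**Brackets and Product Sets.** Trading components for derivatives through Lie brackets is the mechanism of Gromov and Rumin [12, 13]. The two commuting copies in (3) follow the central products used for quadratic presentations of nilpotent groups; see [12, 14]. Lemma 3 adapts Petridis's proof of Plünnecke's inequality [15]. Linear versions of that inequality under invertibility hypotheses are due to Lecouvey [16].

To our knowledge, the lower bounds for $m\ge1$, the dictionary of size $D$, and their consequences for entropy production are new.

## B Theoretical Results

**Assumption.** The drift $g$ is $C^1$. The coefficient $\sigma$ is $C^2$ with at most linear growth, and $M$ is positive definite. The probability density $\rho$ is positive and $C^2$, and it solves the stationary Fokker–Planck equation.

The last condition says that the current $j=\rho f_{\rm irr}$ is divergence-free.

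We identify vector fields with 1-forms and antisymmetric matrix fields with 2-forms, and set

$$(\nabla\cdot A)_i=\sum_l\partial_lA_{il},\qquad(d\omega)_{il}=\partial_i\omega_l-\partial_l\omega_i,\qquad\langle A,\beta\rangle=\sum_{i<l}A_{il}\beta_{il}.$$

Let $\chi_R(z)=\chi(z/R)$, where $\chi$ is a smooth compactly supported cutoff with $0\le\chi\le1$ and $\chi=1$ on the unit ball.

Integrating $\chi_R\omega\cdot\nabla\cdot(\rho W)$ by parts and letting $R\to\infty$ gives

$$\mathbb E[\omega\cdot v_H]=\mathbb E\langle W,d\omega\rangle.\tag{9}$$

By dominated convergence, this holds for smooth $\omega$ whenever $|\omega\cdot v_H|$ and $|W|\big(|d\omega|+|\omega|/(1+|z|)\big)$ have finite mean.

### B.1 Complete Dictionaries

Write $A\sim A'$ if $\nabla\cdot A=\nabla\cdot A'$. A matrix field $G$ is *reached in order $m$* if there are differential operators $Q_k$ of order at most $m$, with tame coefficients, such that $uG\sim\sum_k(Q_ku)E_k$ for every smooth $u$. A dictionary is complete of order $m$ as soon as it reaches every $e_i\wedge e_j$ in that order.

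**Lemma 1.** *Let $X,Y,F$ be tame vector fields, with $F$ commuting with $X$ and $Y$. If their three pairwise wedge products are reached in order $m$, then $[X,Y]\wedge F$ is reached in order $m+1$.*

*Proof.* Sum over the cyclic permutations of $(X,Y,F)$. The tensor $\tau_{ijl}=u\sum_{\rm cyc}(X\wedge Y)_{ij}F_l$ is totally antisymmetric, so the matrix $\sum_l\partial_l\tau_{ijl}$ has zero divergence. By the product rule, this matrix equals

$$\sum_{\rm cyc}\big\{\nabla\cdot(uF)\,X\wedge Y+u\,[X,Y]\wedge F\big\}.$$

Two of the three brackets vanish. Hence $u[X,Y]\wedge F\sim-\sum_{\rm cyc}\nabla\cdot(uF)\,X\wedge Y$. ∎

*Proof of the upper bounds in Theorem 1.* The full matrix is complete of order $0$.

**Orders one and two.** The fields (3) satisfy $[X_p,Y_q]=[X_p',Y_q']=e_{\pi(p,q)}$. Every primed field commutes with every unprimed one, and all of them commute with $e_l$ for $l>2n$.

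The first-order dictionary contains $e_i\wedge e_l$ for $i\le2n$. For $i,l>2n$, write $i=\pi(p,q)$ and apply Lemma 1 to $(X_p,Y_q,e_l)$. This proves completeness of order $1$.

The second-order dictionary reaches each element $F\wedge e_l$ of the first-order dictionary in order $1$. For $l\le2n$ this is immediate. For $l=\pi(p,q)$, apply Lemma 1 to $(X_p',Y_q',F)$ if $F$ is unprimed, and to $(X_p,Y_q,F)$ if $F$ is primed. Composing the operators proves completeness of order $2$.

**Band plus one.** We allow complex coefficients and take real parts at the end. For real $c$, put $\Pi_c=\prod_{l=1}^D(\partial_l+\mathrm ic)$. Then $\Pi_0(e^{\mathrm ics}u)=e^{\mathrm ics}\Pi_cu$.

For $i<j$ we have $\nabla\cdot(u\,e_i\wedge e_j)=(\partial_ju)e_i-(\partial_iu)e_j$. It follows that

$$(\Pi_0u)\,e_i\wedge e_j\ \sim\ \sum_{d=i}^{j-1}\Big(\partial_i\partial_j\prod_{l\ne d,d+1}\partial_l\;u\Big)J_d,\tag{10}$$

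because the divergence of the right side telescopes.

Fix $i<j$. Let $\mathcal I$ be the set of complex polynomials $P$ for which $(P(\partial)u)\,e_i\wedge e_j\sim\sum_{k\le D}(Q_ku)J_k$ for all $u$, with some differential operators $Q_k$ having tame coefficients. Replacing $u$ by its derivatives shows that $\mathcal I$ is an ideal. By (10) it contains $\Pi_0$. We must show that $1\in\mathcal I$.

Expanding (4) gives

$$4J_D=\sum_{\nu\in\Gamma}e^{\mathrm i\nu s}G_\nu,\qquad\Gamma=\{\pm\lambda_{i'p}\pm\mu_{j'q}\},\qquad G_\nu=e_{i'}\wedge e_{j'}.$$

The listed elements of $\Gamma$ are distinct by rational independence. For $1\le p\le4D$, set

$$\nu_p=\lambda_{ip}+\mu_{jp},\qquad P_p=\prod_{\nu\in\Gamma\setminus\{\nu_p\}}\Pi_{\nu-\nu_p}.$$

Then

$$4e^{-\mathrm i\nu_ps}(P_pu)J_D=(P_pu)\,e_i\wedge e_j+\sum_{\nu\ne\nu_p}e^{\mathrm i(\nu-\nu_p)s}(P_pu)\,G_\nu.$$

Since $\Pi_{\nu-\nu_p}$ divides $P_p$, each term of the last sum has the form $(\Pi_0\tilde u)G_\nu$, where $\tilde u$ is a differential operator applied to $u$. By (10), these terms can be moved onto the band. Thus $P_p\in\mathcal I$.

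Suppose that $\xi\in\mathbb C^D$ is a common zero of $\Pi_0,P_1,\dots,P_{4D}$. One coordinate of $\xi$ is then zero. For each $p$, some coordinate equals $\mathrm i(\nu_p-\nu)\neq0$ with $\nu\in\Gamma$. The expansion of $\nu_p-\nu$ in the independent frequencies has at most four nonzero coefficients. At least one of them belongs to $\lambda_{ip}$ or $\mu_{jp}$, since $\nu\ne\nu_p$.

A single coordinate therefore serves at most four values of $p$. This gives $4D\le4(D-1)$, a contradiction. By Hilbert's Nullstellensatz, $1\in\mathcal I$. ∎

### B.2 Approximation in the Entropy Production Norm

*Proof of Theorem 2.* For antisymmetric $A\in C_c^\infty$, equation (2) gives $\rho^{-1}\nabla\cdot A=v_H$ with $H_k=\rho^{-1}Q_kA\in C_c^2$. Let $v$, with $\|v\|<\infty$, be orthogonal to all these fields. It suffices to show that $v$ is orthogonal to $f_{\rm irr}$.

The form $\omega=M^{-1}v$ satisfies $d\omega=0$ in distributions, so $\omega=\nabla\phi$ with $\phi\in H^1_{\rm loc}$. Let $\phi_N$ be the truncation of $\phi$ at $\pm N$. Since $\nabla\cdot j=0$,

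$$\Big|\int\chi_R\,j\cdot\nabla\phi_N\Big|=\Big|\int\phi_N\,j\cdot\nabla\chi_R\Big|\le N\|f_{\rm irr}\|\,\big(\mathbb E[\nabla\chi_R^\top M\nabla\chi_R]\big)^{1/2}.$$

By the linear growth of $\sigma$, the last expectation is at most $C\rho(|z|\ge R)$. Also $j\cdot\omega$ is integrable, by the Cauchy–Schwarz inequality. Letting $R\to\infty$ and then $N\to\infty$ gives $\int j\cdot\omega=0$, as required.

For the last statement, note that

$$\|v_H-v_{H'}\|^2\le C\,\mathbb E\big[w\,(|H-H'|^2+|\nabla H-\nabla H'|^2)\big].$$

By [17, Theorem 4], for any finite measure $\mu$, tanh networks with one hidden layer approximate each $C_c^1$ function together with its gradient in $L^2(\mu)$. Take $\mu=w\rho\,dz$. ∎

### B.3 Rotations Invisible to a Dictionary

Let $\mathcal C_m$ be the space of closed 2-forms with polynomial coefficients of degree at most $m$. For a 2-form $\beta$, write $\langle E,\beta\rangle=(\langle E_k,\beta\rangle)_{k\le r}$. Let $\Phi_z$ send $\beta\in\mathcal C_m$ to the derivatives of $\langle E,\beta\rangle$ at $z$ up to order $m$, and let $\mathrm{ev}_z\beta=\beta(z)$. Define

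$$K_m(z)=\mathrm{ev}_z(\ker\Phi_z).$$

Taylor polynomials of closed forms are closed, so $K_{m+1}(z)\subset K_m(z)$.

**Proposition 1.** *In each case of Theorem 3, $K_m(z)\ne0$ on an open dense set.*

We have $\dim K_m(z)=\operatorname{rank}(\Phi_z,\mathrm{ev}_z)-\operatorname{rank}\Phi_z$. Both ranks are lower semicontinuous, so they are locally constant on an open dense set $\Omega_m$. The proof of the proposition needs two lemmas.

**Lemma 2.** *Let $r\le D-1$ and let $B$ be a ball. There is no linear differential operator $R$ with smooth coefficients on $B$ such that $R\langle E,\beta\rangle=\beta$ for every smooth closed 2-form $\beta$ on every open subset of $B$.*

*Proof.* Suppose that $R$ exists and has order at most $m$. We first show that $Rh$ is closed for *every* smooth $h:B\to\mathbb R^r$.

Otherwise some scalar component $L$ of $d\circ R$ is a nonzero operator. Let $\ell$ be its order on $B$, and choose a point $z$ where a coefficient of order $\ell$ is nonzero. Let $\mathcal J_N$ be the space of Taylor polynomials of order $N$ at $z$, of dimension $n_N=\binom{N+D}D$.

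The induced map $L:\mathcal J_N^r\to\mathcal J_{N-\ell}$ is onto. Indeed, a nonzero homogeneous constant-coefficient operator of order $\ell$ maps the homogeneous polynomials of degree $q+\ell$ onto those of degree $q$. This is because its adjoint for the pairing $(p,p')\mapsto p(\partial)p'$ is multiplication by a nonzero polynomial. Applying this to the principal part of $L$ at $z$ lets us solve degree by degree.

Now send $\beta\in\mathcal C_{N-m}$ to the Taylor polynomial of $\langle E,\beta\rangle$ in $\mathcal J_N^r$. This map is injective, since $\beta=R\langle E,\beta\rangle$. Its image lies in the kernel of $L$, since $d\beta=0$. Together with the polynomial Poincaré lemma, this gives

$$Dn_{N-m+1}-n_{N-m+2}+1=\dim\mathcal C_{N-m}\le rn_N-n_{N-\ell}.$$

Dividing by $n_N$ and letting $N\to\infty$ yields $D-1\le r-1$, a contradiction. Hence $d\circ R=0$.

We now use the field of a monopole. Center $B$ at the origin and put $x=(z_1,z_2,z_3)$. Define $(\beta_{23},\beta_{31},\beta_{12})=x/|x|^3$, with all entries involving other indices zero. This form is closed where $x\ne0$.

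For small $\varepsilon$, let $\eta(x)$ be smooth, zero near $x=0$, and equal to $1$ for $|x|\ge\varepsilon/2$. Then $R(\eta\langle E,\beta\rangle)$ is smooth and closed on all of $B$, and it equals $\beta$ near the sphere $\{|x|=\varepsilon,\ z_4=\dots=z_D=0\}$. Its flux through that sphere is $0$ by Stokes' theorem, whereas the flux of $\beta$ is $4\pi$. ∎

For a subspace $I\subset\Lambda^2\mathbb R^D$, let $\mathcal A=\bigoplus_k\mathcal A_k$ be the exterior algebra of $\mathbb R^D$ modulo the ideal generated by $I$. Products of subspaces denote linear spans.

**Lemma 3.** *Suppose $I$ has codimension at most $r$, where $r\ge1$, and put $\kappa=2r/D$. Then there is a subspace $U\subset\mathcal A_1=\mathbb R^D$ with*

$$\dim U\ge D/2,\qquad\dim(U\mathcal A_2)\le\kappa^2\dim U.$$

*Proof.* Choose $U$ to minimize $\dim(U\mathcal A_1)-\kappa\dim U$. Comparison with $\mathcal A_1$ gives $-\kappa\dim U\le r-2r$, so $\dim U\ge D/2$. Comparison with any $U'\subset U$ gives

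$$\dim(U\mathcal A_1)-\dim(U'\mathcal A_1)\le\kappa(\dim U-\dim U').\tag{11}$$

Put $U_i=\{x\in U:e_ix\in\sum_{l<i}e_lU\}$. Then $\dim(\mathcal A_1U)=\sum_i(\dim U-\dim U_i)$.

Left multiplication by $e_i$ maps $U\mathcal A_1$ onto the quotient of $\sum_{l\le i}e_lU\mathcal A_1$ by $\sum_{l<i}e_lU\mathcal A_1$. Its kernel contains $U_i\mathcal A_1$. Summing over $i$ and using (11),

$$\dim(\mathcal A_1U\mathcal A_1)\le\kappa\sum_i(\dim U-\dim U_i)=\kappa\dim(\mathcal A_1U).$$

By anticommutativity, $\mathcal A_1U=U\mathcal A_1$ and $\mathcal A_1U\mathcal A_1=U\mathcal A_2$. Applying (11) with $U'=0$ finishes the proof. ∎

*Proof of Proposition 1.* **Case 1.** The space $K_0(z)$ is the orthogonal complement of $E_1(z),\dots,E_r(z)$, which is nonzero.

**Case 2.** Since $\dim K_1$ is locally constant on $\Omega_1$, it suffices to find a point with $K_1\ne0$ in every ball. Apply Lemma 3 to $I(z)=\{E_1(z),\dots,E_r(z)\}^\perp$.

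We first make $U$ depend regularly on $z$. The conclusions of Lemma 3 are semialgebraic conditions on the tuple $(E_k(z))_k$ and the orthogonal projector onto $U$. A semialgebraic family of nonempty sets has a semialgebraic selection, which is $C^1$ on each piece of a finite partition into locally closed $C^1$ submanifolds [18, Chapters 6–7]. The preimages of these pieces under $z\mapsto(E_k(z))_k$ are locally closed and cover the ball, so one of them has interior. On a smaller ball, $U(z)$ therefore has a $C^1$ basis $\theta_1,\dots,\theta_u$.

Shrink the ball again so that the $r$ equations defining $I\cap\Lambda^2U$ inside $\Lambda^2U$ have constant rank. This bundle then has at least $\binom u2-r$ pointwise independent $C^1$ sections. Each has the form $b=\sum c_{pq}\,\theta_p\wedge\theta_q$, so $db\in U\wedge\Lambda^2\mathbb R^D$ by the product rule.

Fix a point $z$. The classes of these forms $db(z)$ in $\mathcal A_3$ lie in $U\mathcal A_2$, whose dimension is at most $\kappa^2u$. Using $r\le\kappa u$, $u\ge D/2$ and the hypothesis on $r$,

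$$\binom u2-r-\kappa^2u\ \ge\ u\Big[\frac{D-1}4-\Big(\kappa+\frac12\Big)^2\Big]>0.$$

Hence some constant linear combination $b$ of the sections satisfies

$$b(z)\ne0,\qquad db(z)=\sum_le_l\wedge\gamma_l\quad\text{with }\gamma_l\in I(z).$$

Let $y$ be the displacement from $z$, and let $\beta$ be the first-order Taylor polynomial of $b$ minus $\sum_ly_l\gamma_l$. Then $d\beta=0$. Also $\langle E,\beta\rangle=o(|y|)$, because $\langle E,b\rangle\equiv0$ and $\langle E(z),\gamma_l\rangle=0$. Thus $0\ne b(z)\in K_1(z)$.

**Case 3.** Suppose that $K_m$ vanishes at a point of $\Omega_m$. Then it vanishes on a ball $B$ on which $\Phi_z$ has constant rank. There the pseudoinverse $\Phi_z^+$ is smooth, and $\mathrm{ev}_z=\mathrm{ev}_z\Phi_z^+\Phi_z$. Define

$$(Rh)(z)=\mathrm{ev}_z\Phi_z^+\big(\partial^\gamma h(z)\big)_{|\gamma|\le m}.$$

For a smooth closed form $\beta$, apply the preceding identity to its Taylor polynomial of order $m$ at each point. This gives $R\langle E,\beta\rangle=\beta$, contrary to Lemma 2. ∎

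### B.4 Lower Bounds

*Proof of Theorem 3.* By Proposition 1, choose $0\ne W_0\in K_m(z_0)$. In case 3, take $z_0\in\bigcap_m\Omega_m$, which is a dense $G_\delta$ set. The spaces $K_m(z_0)$ are then nonzero, nested and finite-dimensional, so one $W_0\neq0$ lies in all of them.

There is a closed polynomial form $\beta$ with $\beta(z_0)=W_0$ and

$$|\langle E,\beta\rangle|\le C|y|^{m+1}(1+|y|)^p$$

for some $p$. Since $d(-W_0y)=2W_0$, the polynomial Poincaré lemma gives a polynomial field $\omega=-W_0y+O(|y|^2)$ with $d\omega=2\beta$. Gaussian moments yield $\|f_{\rm irr}-\omega\|^2\le CT$.

We may assume that $\alpha(H)$ and $\|v_H\|$ are finite. Let $(\cdot,\cdot)$ be the inner product of $\|\cdot\|$. By (9) and the Cauchy–Schwarz inequality,

$$|(\omega,v_H)|=\frac2T\Big|\mathbb E\sum_kH_k\langle E_k,\beta\rangle\Big|\le CT^{(m+1)/2}\alpha(H).\tag{12}$$

Finally,

$$\begin{aligned}\|f_{\rm irr}-v_H\|^2&=\dot S_{\rm tot}+\|v_H\|^2-2(f_{\rm irr}-\omega,v_H)-2(\omega,v_H)\\&\ge\dot S_{\rm tot}-\|f_{\rm irr}-\omega\|^2-2(\omega,v_H),\end{aligned}$$

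which proves (6). ∎

*Proof of the lower bounds in Theorem 1.* Suppose that a dictionary satisfying one of the hypotheses of Theorem 3 were complete of order $m$. It would represent (5) exactly with $\alpha(H)=O(T^{-m/2})$. Then (6) would give $0\ge\operatorname{Tr}(W_0^\top W_0)-O(T^{1/2})$, which is false for small $T$. ∎

**Refitting $V$ and $M$.** These estimates use only moments. Consider any models (1) with $\sup|M|=O(T)$ and bounded EPR. Suppose that, under their own stationary laws, $\mathbb E|y|^p=O(T^{p/2})$ for all $p\geq1$ and $\alpha(H)=o(T^{-(m+1)/2})$.

The argument for (12) gives $T^{-1}\mathbb E[\omega\cdot v_H]\to0$. Since $\mathbb E|v_H|^2=O(T)$, replacing $\omega$ by $-W_0y$ changes this quantity by $O(T^{1/2})$. So the mean circulation $T^{-1}\mathbb E[(-W_0y)\cdot v_H]$ of the models tends to zero, while that of the true process equals $\dot S_{\rm tot}$.

### B.5 The Banded Model

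*Proof of Theorem 4.* For $k$ and $\phi$ as in (7), put $\omega=(\partial_1\phi,\dots,\partial_{k-1}\phi,0,\dots,0)$. This field and its derivatives are bounded. Since $\partial_k\phi=0$, we have $\langle J_d,d\omega\rangle=0$ for every $d\le D-1$.

(a) Equation (9) gives $\mathbb E[\omega\cdot f_{\rm irr}]=0$, which is (7).

For the converse, set $F_d=\sum_{i\le d}\partial_ij_i$, so that $F_0=F_D=0$. The relations (7) say that $\int F_{k-1}\,dz_k=0$ for $1<k<D$. Since $F_k-F_{k-1}=\partial_kj_k$, it follows that

$$\int F_d\,dz_d=\int F_d\,dz_{d+1}=0\qquad(1\le d\le D-1).$$

Hence $G_d=\int_{-\infty}^{z_d}\int_{-\infty}^{z_{d+1}}F_d$ is a Schwartz function. The field $j'=\nabla\cdot\sum_dG_dJ_d$ satisfies $\partial_ij_i'=F_i-F_{i-1}=\partial_ij_i$ for each $i$. Both fields decay, so $j'=j$. The matrix $W=\rho^{-1}\sum_dG_dJ_d$ has the required properties.

(b) Suppose that the EPRs are bounded along a subsequence. Let $f_n$ be the drifts and $j_n=f_n\rho_n-\nabla\cdot(M_n\rho_n)$ the currents. The convergence hypotheses imply $j_n\to j$ in distributions.

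By the Cauchy–Schwarz inequality, $\int_S|j_n|\le C\rho_n(S)^{1/2}$ for every Borel set $S$. Equation (9) therefore applies and gives $\int\omega\cdot j_n=0$. Consequently,

$$\Big|\int\chi_R\,\omega\cdot j\Big|=\lim_n\Big|\int(1-\chi_R)\,\omega\cdot j_n\Big|\le C\rho(|z|\ge R)^{1/2}.$$

Letting $R\to\infty$ proves (7), contrary to the hypothesis. ∎

*Proof of (8).* Split $W_0=W_{\rm band}+W_{\rm off}$ into its entries on and off the band. The field $-W_{\rm band}y$ equals $v_H$ for a constant $H$. The field $-W_{\rm off}y$ has exterior derivative $2W_{\rm off}$, so by (9) it is orthogonal to every banded $v_H$ with $\mathbb E|H|<\infty$ and $\|v_H\|<\infty$. The minimum is therefore $\|W_{\rm off}y\|^2=\operatorname{Tr}(W_{\rm off}^\top W_{\rm off})$. ∎
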